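# When is deflation exact? A regularity gap for normal noise on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inflation-deflation estimates a density on a manifold by adding noise in the normal spaces and evaluating the resulting density on the manifold. The method is known to be exact on $C^2$ manifolds whose noise fibres do not overlap. We ask how much smoothness exactness requires, and find that the answer is not monotone. On a $C^{1,\alpha}$ manifold, deflation with short-range noise is exact at a point if and only if the manifold is $C^{1,1}$ near that point. At every other point it overshoots by a fixed factor, however the noise is chosen. Below the Hölder scale, exactness returns: for every modulus of continuity weaker than all powers, we construct compact manifolds that are nowhere $C^{1,1}$ and on which every continuous positive density is deflated exactly. A square-root law joins the two regimes: the smallest possible error at a point where a $C^{1,\alpha}$ manifold fails to be $C^{1,1}$ is $\alpha^{1/2+o(1)}$. All results hold in every dimension and codimension.

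**Keywords:** Normalizing Flow, density estimation, normal noise, reach, regularity

## 1. Introduction

High-dimensional data are often modelled by a density $p^*$ on a $d$-dimensional manifold $\mathcal X\subset\mathbb R^D$. A Normalizing Flow (NF) cannot represent such a law directly. Horvat and Pfister (2021) therefore add noise with density $q_{\rm n}(\cdot|x)$ in the normal space at each data point, learn the inflated density $q_{\rm n}$, and deflate it by
$$p^*(x)=\frac{q_{\rm n}(x)}{q_{\rm n}(x|x)}.\tag{1}$$
They prove (1) when $\mathcal X$ is $C^2$ and *$Q$-normally reachable*, meaning that a noisy point almost surely has only one possible origin.

These conditions are sufficient, but are they needed? Normal noise requires only first derivatives, and second derivatives enter the proof of (1) only to drop out again. One might therefore expect (1) to hold on every $C^1$ manifold.

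We show that there are three regimes.

1. If the tangent planes vary in a Lipschitz way, (1) holds.
2. If they are Hölder continuous but not Lipschitz, (1) fails on *every* such manifold, for every density and every noise.
3. If they are rougher than Hölder, (1) can hold again, although the noise fibres then overlap.

Both thresholds are sharp. We also determine the order of the smallest possible error in the second regime, and show that no NF with a Hölder continuous density can be exact in the third.

**Notations:** We write $\lambda_D$ for Lebesgue measure and $dV$ for volume on $\mathcal X$. The tangent and normal spaces at $x$ are $T_x$ and $N_x$, and $P_x$ is the orthogonal projector onto $T_x$. Matrices carry the Frobenius norm. The constants $c,C>0$ may change from line to line.

## 2. Background and problem statement

Let $1\le d<D$. Let $\mathcal X$ be an embedded $C^1$ submanifold without boundary, and let $X$ have a continuous positive density $p^*$ with respect to $dV$.

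A *normal noise* is a measurable family of probability densities $q_{\rm n}(\cdot|x)$ on $x+N_x$ such that
$$w(x,v):=p^*(x)\,q_{\rm n}(x+v|x)$$
is continuous and positive on a neighbourhood of $\{v=0\}$. This includes Gaussian noise and uniform noise on a ball. We denote the law of the noisy point by $\mu$.

A *modulus* is an increasing concave function $\omega$ with $\omega(0+)=0$. We call $\mathcal X$ *$C^{1,\omega}$ near $x$* if, near $x$, it is the graph of a function $F$ with $|DF(u)-DF(u')|\le C\omega(|u-u'|)$. The choice $\omega(s)=s^\alpha$ gives $C^{1,\alpha}$.

**Problem 1.** For which moduli $\omega$ can deflation be exact on a $C^{1,\omega}$ manifold that is not $C^{1,1}$? When it cannot, how small can the error be?

**Remark 2.** A compact $\mathcal X$ has reach at least $r$ if and only if
$$\operatorname{dist}(y-x,T_x)\le |y-x|^2/(2r)\quad\text{for all }x,y\in\mathcal X$$
(Federer, 1959, Theorem 4.18). In particular, positive reach is equivalent to being $C^{1,1}$.

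$Q$-normal reachability forces positive reach. Indeed, suppose $w(x,v)>0$ for $|v|<r$. Every point of $\mathcal X$ nearest to $x+v$ is then a possible origin of $x+v$. So $x$ is a nearest point for almost all, and by continuity for all, such $v$. This is the inequality above.

## 3. Methods

We first describe the inflated law without using curvature, and then state the main results.

### 3.1 The inflation step

By definition,
$$\int\Phi\,d\mu=\int_{\mathcal X}\int_{N_x}\Phi(x+v)\,w(x,v)\,dv\,dV(x).$$
On a graph $x=(U,F(U))$, we can parametrize the normal space by the last $D-d$ coordinates $B$ of $x+v$:
$$x+v=\big(U-DF(U)^T(B-F(U)),\,B\big),\qquad dv\,dV=\det(I+DF^TDF)\,dB\,dU.\tag{2}$$

If $\mathcal X$ is $C^{1,1}$ near $x_0$, then $(x,v)\mapsto x+v$ is bi-Lipschitz near $(x_0,0)$. By the area formula, these pairs contribute the density
$$\frac{w(x,v)}{\det(I-S_v)}\quad\text{at }x+v,\tag{3}$$
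where the shape operator $S_v$ exists for almost every $x$ and satisfies $|S_v|\le C|v|$.

Long normals may return to $\mathcal X$ and contribute further mass. We call the noise *short* if $\operatorname{dist}(x+v,\mathcal X)\ge|v|/2$ whenever $w(x,v)>0$. On a compact $C^1$ manifold, short chords are uniformly almost tangent, so every noise of sufficiently small radius is short.

### 3.2 The deflation step

Formula (1) evaluates a density on a Lebesgue null set, so it has a meaning only through the values nearby.

**Definition 3.** The *overshoot* $e^+(x)$ is the infimum of all $\varepsilon>0$ such that
$$\mu\le(1+\varepsilon)\,w(x,0)\,\lambda_D$$
on some neighbourhood of $x$ in $\mathbb R^D$. The *error* $e(x)$ is defined in the same way, with the additional requirement $\mu\ge(1-\varepsilon)w(x,0)\lambda_D$. Deflation is *exact at $x$* if $e(x)=0$.

Thus deflation is exact at $x$ if and only if $\mu$ has a density near $x$ that is continuous at $x$ and satisfies (1) there.

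**Example 4.** The centres of curvature of the graph of $|u|^{3/2}$ accumulate at the origin. The density (3) blows up at each of them, so $e^+(0)=\infty$.

A nowhere twice differentiable manifold has no centres of curvature, and we will see that its inflated density can be bounded. Deflation nevertheless fails if the tangent planes are Hölder continuous.

**Theorem 5.** *Let $x_0\in\mathcal X$.*

*(i) If $\mathcal X$ is $C^{1,1}$ near $x_0$ and the noise is short, deflation is exact at $x_0$.*

*(ii) Let $\mathcal X$ be $C^{1,\omega}$ near $x_0$, where $\liminf_{s\to0}\omega(s)/s^\alpha<\infty$ for some $\alpha\in(0,1]$. If $\mathcal X$ is not $C^{1,1}$ in any neighbourhood of $x_0$, then*
$$e^+(x_0)\ge c(\alpha,D)>0$$
*for every $p^*$ and every normal noise.*

Part (i) is a routine extension of the theorem of Horvat and Pfister, and part (ii) is the converse. The proof is in Appendix A.1. In particular, on a compact $C^{1,\alpha}$ manifold with short noise, deflation is exact everywhere if and only if the reach is positive.

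### 3.3 Below the Hölder scale

Part (ii) fails for every modulus that it does not cover.

**Theorem 6.** *Let $\omega(s)/s^\alpha\to\infty$ as $s\to0$ for every $\alpha>0$. For all $1\le d<D$ there is a compact $d$-dimensional $C^{1,\omega}$ manifold in $\mathbb R^D$ that is nowhere $C^{1,1}$ and on which deflation is exact at every point, for every $p^*$ and every short noise.*

By Remark 2, these manifolds are not $Q$-normally reachable for any normal noise. The next theorem describes the transition between the two regimes.

**Theorem 7.** *(i) Let $\kappa>0$. If $\mathcal X$ is $C^{1,\alpha}$ but not $C^{1,1}$ near $x_0$, and the noise is short, then*
$$e(x_0)\ge c(\kappa,D)\,\alpha^{1/2+\kappa}.$$

*(ii) For $0<\alpha\le1/5000$ and all $1\le d<D$ there is a compact $C^{1,\alpha}$ manifold, nowhere $C^{1,1}$, on which $e(x)\le C\sqrt\alpha$ for every $x$, every $p^*$ and every short noise. The constant $C$ is absolute.*

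We construct the manifolds in Section 5 and prove the lower bound in Appendix A.2.

### 3.4 Consequences for flows

The regularity assumption can be moved from the manifold to the inflated density.

**Theorem 8.** *Let $\mathcal X$ be $C^1$ and let $\eta\in(0,1]$. Suppose that near $x_0$ the law $\mu$ has an $\eta$-Hölder density $q_{\rm n}$ that satisfies (1) on $\mathcal X$, and that $|q_{\rm n}(x+v|x)-q_{\rm n}(x|x)|\le C|v|^\eta$. Then $\mathcal X$ is $C^{1,1}$ near $x_0$.*

*If moreover $q_{\rm n}$ is smooth (real analytic) and $v\mapsto q_{\rm n}(x+v|x)$ has derivative zero at $v=0$, then $\mathcal X$ is smooth (real analytic) near $x_0$.*

The proof is in Appendix A.4. For Gaussian or uniform noise, a smooth NF can therefore be exact on a compact manifold only if the reach is positive.

## 4. Related work

The closest result is the sufficient condition of Horvat and Pfister (2021). Statistical work on noise in the normal space assumes positive reach from the start (Genovese et al., 2012; Aamari and Levrard, 2019). Berenfeld et al. (2022) study regularity classes for densities near a smooth manifold. For isotropic smoothing, small-noise expansions are given by Bae and Polonik (2026) and Brosse and Dalalyan (2026). We know of no earlier necessary condition for (1), and of no instance of (1) on a manifold that is nowhere $C^{1,1}$.

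In geometry, $C^{1,1}$ hypersurfaces have been characterized by supporting balls (Ghomi and Howard, 2014) and by Steiner formulae for parallel sets (Scholtes, 2013). David, Kenig and Toro (2001) derive $C^{1,\alpha}$ regularity of Reifenberg flat sets from Hölder control of the mass of balls. The first step in the proof of Theorem 8 is a statement of the same type, proved directly from a one-sided bound.

We borrow three ideas. The proof of Theorem 5 follows the scheme of blow-up and Liouville theorem used by Simon (1997). Our four-adic martingale with matched neighbours follows a construction of Kahane (1969). The principle that very irregular paths can have regular occupation densities is classical (Geman and Horowitz, 1980). Here we need more than regularity away from the curve: the density must converge uniformly as the curve is approached.

## 5. Results

We construct the manifolds of Theorems 6 and 7(ii), first in the plane and then in general.

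### 5.1 Proof of concept: a rough circle

Fix integers $2500\le m_1\le m_2\le\cdots$ with $m_{b+1}\le m_b+1$. Let $a_1,a_2,\dots$ consist of consecutive blocks, where block $b$ repeats the value $a_*2^{-b}$ exactly $m_b$ times. Choose $a_*>0$ so that $\sum_ja_j\le10^{-3}$. For $j$ in block $b$, put $m(j)=m_b$.

The *cells of generation $j$* are the intervals $[l\ell_j,(l+1)\ell_j)$, $l\in\mathbb Z$, where $\ell_j=\pi4^{-j}$. Each has four children. We define $\pi$-periodic functions $\psi_j$, constant on these cells, by $\psi_0=0$ and $\psi_{j+1}=\psi_j\pm a_{j+1}$, with the following signs.

1. Where two cells of generation $j$ meet, the adjacent child of the cell with the larger value gets $-$, and the other adjacent child gets $+$. In a tie, the left one gets $+$.
2. The two middle children of each cell get signs, by a fixed rule, so that each sign occurs twice in the cell.

The jumps of $\psi_j$ are at most $2a_j$. Indeed, new jumps are at most $2a_{j+1}$, and an old jump of size $\delta\le2a_j\le4a_{j+1}$ becomes $|\delta-2a_{j+1}|\le2a_{j+1}$. Hence $\psi=\lim\psi_j$ is continuous, with
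$$|\psi(u)-\psi(u')|\le C\,m(j)\,a_j\quad\text{for }|u-u'|\le\ell_j.\tag{4}$$
On every cell of generation $j$, the oscillation of $\psi$ is at least $2a_{j+1}\ge a_*2^{-j}$. So $\psi$ is nowhere locally Lipschitz.

Identify $\mathbb R^2$ with $\mathbb C$ and set
$$\gamma(u)=\int_0^ue^{\mathrm i(u'+\psi(u'))}\,du'.$$
Since $\gamma'(u+\pi)=-\gamma'(u)$, the curve closes. Comparison with the unit circle gives $|\gamma(u)-\gamma(u')|\ge|u-u'|/2$ on $\mathbb R/2\pi\mathbb Z$. Its image $\Gamma$ is thus an embedded $C^1$ curve that is nowhere $C^{1,1}$.

At distance $t$ from $\Gamma$, generation $j$ displaces the normals by about $ta_j$. The finer generations blur them by about $ta_j\sqrt{m(j)}$. The next proposition, proved in Appendix A.3, shows that this blur suppresses focusing.

**Proposition 9.** *Let $r_1=10^{-3}$. For $0<\operatorname{dist}(z,\Gamma)<r_1$ there are finite measures $\nu_z$ on $\mathbb R/2\pi\mathbb Z$, weakly continuous in $z$, such that:*

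*(a) over this range of $z$, the image of $\mathbf 1_{|v|<2r_1}\,du\,dv$ under $(u,v)\mapsto(u,\gamma(u)+v\mathrm i\gamma'(u))$ is $\nu_z(du)\,dz$;*

*(b) $\nu_z$ is carried by $\{u:|\gamma(u)-z|\le2\operatorname{dist}(z,\Gamma)\}$;*

*(c) with an absolute constant $C$, the total mass satisfies*
$$\limsup_{\operatorname{dist}(z,\Gamma)\to0}\big|\,\|\nu_z\|-1\big|\le C\lim_{b\to\infty}m_b^{-1/2}.$$

### 5.2 Higher dimensions and the choice of blocks

For $d=1$, take $\mathcal X=\Gamma\times\{0\}$. For $d\ge2$, translate $\Gamma$ into the half-plane $\{z_1>1\}$ and rotate it:
$$\mathcal X=\{(\gamma_1(u)\xi,\gamma_2(u),0):\xi\in\mathbb S^{d-1}\}\subset\mathbb R^d\times\mathbb R\times\mathbb R^{D-d-1}.$$
Write nearby points as $(z_1\xi,z_2,y)$. Small normal vectors leave $\xi$ unchanged, and for short noise only small normal vectors contribute near $\mathcal X$. By (a), $\mu$ has the density
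$$\int w\big((u,\xi),(z-\gamma(u),y)\big)\Big(\frac{\gamma_1(u)}{z_1}\Big)^{d-1}\nu_z(du)$$
near $\mathcal X$. (The set $\{z\in\Gamma\}$ carries no mass there, since it requires the planar component of the noise to vanish.) By (b), (c) and the continuity of $w$,
$$e(x)\le C\lim_bm_b^{-1/2}\quad\text{for all }x\in\mathcal X.\tag{5}$$

*Proof of Theorem 7(ii).* Take $m_b=m=\lfloor1/(2\alpha)\rfloor$ for all $b$. Then $a_j\le a_*2^{-j/m}$, so by (4) the function $\psi$ is Hölder with exponent $1/(2m)\ge\alpha$. Now apply (5). ∎

*Proof of Theorem 6.* For each fixed $m$, the assumption gives $\omega(4^{-bm-1})\ge2^{-b/2}$ for all large $b$. So we can let $m_b\to\infty$ so slowly that $\omega(4^{-bm_b-1})\ge2^{-b/2}$ for all large $b$. For $j$ in block $b$ we have $j\le bm_b$, and hence
$$m(j)a_j\le C2^{-b/2}\le C\omega(\ell_{j+1}).$$
By (4), $\mathcal X$ is $C^{1,\omega}$. By (5), $e\equiv0$. ∎

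## 6. Discussion

Although curvature does not appear in (1), among $C^{1,\alpha}$ manifolds the formula holds only where curvature is bounded. The failure cannot be tuned away, because the bound in Theorem 5(ii) does not depend on the size or shape of the noise. Isotropic Gaussian noise behaves differently: its deflated density converges to $p^*$ on every $C^1$ manifold as the variance tends to zero. So at the points covered by Theorem 5(ii), isotropic noise is consistent and normal noise is not.

Our results concern population densities, not training. Two questions remain open. We do not know whether $\kappa$ can be removed from Theorem 7(i). Below the Hölder scale we identify the moduli that permit exactness, but not the individual manifolds on which it holds.

## Appendix A

We use two standard results.

* **John and Nirenberg (1961).** If $n$ has mean oscillation at most $K$ on all subcubes of a unit cube $Q$, then $\int_Q|n-n_Q|^N\le C_NK^N$, where $n_Q$ is the mean of $n$ on $Q$.
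* **Campanato (1963).** A continuous function with mean square oscillation at most $Cr^{2a}$ on all small balls of radius $r$ is $a$-Hölder at small distances, with a constant controlled by $C$.

### A.1 Proof of Theorem 5

For short noise, only pairs $(x,v)$ near $(x_0,0)$ contribute to $\mu$ near $x_0$. So (3) is the whole density there, which proves (i).

For (ii), fix a large constant $C_0=C_0(D)\ge2$. A *$(\beta,\varepsilon)$-profile* is the gradient $n$ of a $C^1$ function on $\mathbb R^d$ such that
$$n(0)=0,\qquad\max_{|u|\le2}|n(u)|\ge\frac1{C_0},\qquad|n(u)-n(u')|\le C_0\max(|u-u'|^\beta,|u-u'|),\tag{6}$$
and
$$\int\varphi(u+tn(u))\,du\le(1+\varepsilon)\int\varphi\quad\text{for all }t\in\mathbb R,\ 0\le\varphi\in C_c(\mathbb R^d).\tag{7}$$
It is *two-sided* if, for some $t_0>0$, the left side of (7) is also at least $(1-\varepsilon)\int\varphi$ whenever $|t|<t_0$. Part (ii) follows from the next two lemmas.

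**Lemma 10.** *Under the assumptions of Theorem 5(ii), an $(\alpha/2,\varepsilon)$-profile exists for every $\varepsilon>e^+(x_0)$. If the noise is short and $\varepsilon>e(x_0)$, it can be taken two-sided.*

*Proof.* Put $\beta=\alpha/2$. Choose an open ball $O$ around $x_0$ in which $\mathcal X$ is a $C^{1,\omega}$ graph of slope at most $1/10$. Shrink $O$ so that the relevant inequalities of Definition 3 hold on $O$ with the constant $w(x,0)$, for every $x\in\mathcal X\cap O$. We identify points of $\mathcal X\cap O$ with their chart coordinates.

*Choice of scales.* Let $0\le\zeta\le1$ be a Lipschitz cutoff, compactly supported in the chart and equal to $1$ near $x_0$. Let $\Omega$ be the modulus of continuity of $x\mapsto\zeta(x)P_x$ on $\mathbb R^d$. It is continuous and subadditive, and $\liminf\Omega(s)/s^\alpha<\infty$. It is not $O(s)$, so subadditivity gives $\Omega(s)/s\to\infty$.

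We claim that for each $j\ge2$ there is $s_j\le1/j$ with
$$\Omega(\theta s_j)\le\theta^\beta\,\Omega(s_j)\quad\text{for }1/j\le\theta\le1.\tag{8}$$
Otherwise, with $g(s)=\Omega(s)/s^\beta$, every $s\le1/j$ admits $s'\in[s/j,s)$ with $g(s')>g(s)$. The relatively closed set $\{s\le 1/j:g(s)\ge g(1/j)\}$ then meets $[s/j,s]$ for every $s\le1/j$. This gives $\Omega(s)\ge c_js^\beta$ for all small $s$, a contradiction.

Choose $x_j,y_j$ at distance at most $s_j$ that realize $\Omega(s_j)$. Since $\zeta$ is Lipschitz,
$$\Omega(s_j)=\zeta(x_j)\,|P_{x_j}-P_{y_j}|+O(s_j).$$
Put $\delta_j=\Omega(s_j)/\zeta(x_j)$ and $h_j=s_j/\delta_j$. Then $|P_{x_j}-P_{y_j}|=(1+o(1))\delta_j$, so $\delta_j\to0$. Moreover $h_j=o(\zeta(x_j))$, so $\zeta=(1+o(1))\zeta(x_j)$ within distance $O(h_j)$ of $x_j$. For points $x,y$ of this region at distance $\theta s_j$, (8) and subadditivity give
$$|P_x-P_y|\le C\delta_j\max(j^{-\beta},\theta^\beta,\theta)\tag{9}$$
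for large $j$, with $C$ absolute.

*Blow-up.* Take coordinates with origin $x_j$ and $T_{x_j}=\mathbb R^d\times\{0\}$. Write $\mathcal X$ locally as the graph of $F_j$, and set $f_j(u)=F_j(s_ju)/(s_j\delta_j)$. By (9) and Arzelà–Ascoli, a subsequence converges in $C^1_{\rm loc}$ to some $f:\mathbb R^d\to\mathbb R^{D-d}$. The points $y_j$ show that $\max_{|u|\le2}|Df|\ge c(D)$. Hence $n=Df^T\xi$ satisfies (6) for a suitable unit vector $\xi$. We may also assume that $x_j\to x_\infty\in O$.

Substitute $U=s_ju$ and $B=h_jb$ in (2). The noisy point becomes
$$\Big(s_j\big[u-Df_j(u)^T(b-\delta_j^2f_j(u))\big],\ h_jb\Big).$$
For bounded $(u,b)$, the weight $w\det(I+DF_j^TDF_j)$ tends uniformly to $w(x_\infty,0)$, because $h_j\to0$.

Integrate $(A,B)\mapsto\varphi(A/s_j)\chi(B/h_j)$ against $\mu$, where $\varphi,\chi\ge0$ are continuous with compact support. Keep only the contribution of $|u|\le R$, divide by $s_j^dh_j^{D-d}$, and let $j\to\infty$:
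$$\int\int_{|u|\le R}\varphi(u-Df(u)^Tb)\,\chi(b)\,du\,db\le(1+\varepsilon)\int\varphi\int\chi.$$
The inner integral over $u$ is continuous in $b$. Concentrating $\chi$ at $b=-t\xi$ and letting $R\to\infty$ gives (7).

*Lower bound.* Let the noise be short, and let $\chi$ be supported in $|b|\le t_0$. A point $z=(A,B)$ in the support of the test function has $|z|\le(t_0+o(1))h_j$. If $z=x+v$ with $w(x,v)>0$, then $|v|\le2|z|$ and $|x|\le3|z|$. So $x$ lies on the graph of $F_j$, say over $s_ju$, and (9) gives
$$|A/s_j-u|\le|DF_j(s_ju)|\,|v|/s_j\le Ct_0(1+|u|).$$
For small $t_0$ this bounds $|u|$ independently of $j$. Thus nothing was discarded when $R$ is large, and the lower bound on $\mu$ passes to the limit as well. ∎

**Lemma 11.** *Every $(\beta,\varepsilon)$-profile has $\varepsilon\ge c(\beta,D)>0$.*

*Proof.* Otherwise Arzelà–Ascoli and Fatou's lemma yield a $(\beta,0)$-profile $n$. For smooth $\varphi\ge0$ of compact support, the left side of (7) is then maximal at $t=0$. It is differentiable there, since $n$ grows at most linearly. Hence $\int\nabla\varphi\cdot n=0$.

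So $n$ is the gradient of a harmonic function. By Liouville's theorem, $n(u)=Lu$ for a symmetric matrix $L\ne0$. For some real $t$ the matrix $I+tL$ is singular. The left side of (7) is then infinite whenever $\varphi(0)>0$, a contradiction. ∎

### A.2 Proof of Theorem 7(i)

By Lemma 10 it suffices to show that a two-sided $(\beta,\varepsilon)$-profile with $0<\varepsilon<1$ satisfies
$$\beta\le C\varepsilon^{2-2/k}\tag{10}$$
for every integer $k\ge2$, with $C=C(k,D)$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, let $G_s$ be the density of $sZ$, and put
$$W(s)=\sup_{r\le s}\ \sup_u\ \operatorname{Var}n(u+rZ),$$
where variances are summed over coordinates. By (6), $0<W(s)\le Cs^{2\beta}$ for $s\le1$. We also have
$$\|D(G_s*n)\|_\infty\le C\frac{\sqrt{W(s)}}s,\qquad W(2s)\le W(s)+3s^2\|D(G_s*n)\|_\infty^2.\tag{11}$$
The first bound is Cauchy–Schwarz. The second follows from the law of total variance and the Gaussian Poincaré inequality. In particular, $W(2s)\le CW(s)$.

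**Lemma 12.** *Let $\varphi$ be a Schwartz function and $\varphi_s=s^{-d}\varphi(\cdot/s)$. If $s\le t_0\sqrt{W(s)}$, then*
$$\|\varphi_s*\operatorname{div}n\|_\infty\le C_{\varphi,k}\,\varepsilon^{1-1/k}\,\sqrt{W(s)}/s.$$

*Proof.* Translate, rescale $u$ and $n$, and subtract a constant from $n$. We may then assume that $s=W(s)=1$, that $n$ has mean zero on the unit cube at the origin, and that the two-sided bound holds for $|t|<1$. Up to reflecting $\varphi$, we must bound $h'(0)$, where $h(t)=\int\varphi(u+tn(u))\,du$. We know that $|h(t)-\int\varphi|\le\varepsilon\|\varphi\|_1$.

Tile $\mathbb R^d$ by unit cubes $Q$. The mean oscillation of $n$ is bounded on all cubes of side at most $3$. Therefore $\int_Q|n-n_Q|^N\le C_N$ for every $N$, and $|n_Q|\le C_1(1+|u|)$ for $u\in Q$, with $C_1\ge1$. For $|t|\le1/(2C_1)$ and $u\in Q$, it follows that
$$1+|u|\le2(1+|u+tn|)(1+|n-n_Q|).$$
The rapid decay of $\varphi$ now gives
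$$|D^k\varphi(u+tn)|\,|n|^k\le C(1+|u|)^{-d-1}(1+|n-n_Q|)^{2k+d+1}.$$
So $|h^{(k)}|\le C$ on this interval. For $|t|\le\varepsilon^{1/k}/(2C_1)$, the Taylor polynomial of $h-\int\varphi$ of degree $k-1$ is thus bounded by $C\varepsilon$. Its linear coefficient is therefore at most $C\varepsilon^{1-1/k}$. ∎

Suppose first that $W(s)=O(s)$ as $s\to0$. By Campanato's theorem, the modulus of continuity $\Omega_n$ of $n$ is $O(s^{1/2})$. Choose $s\in(0,1]$ maximizing $\Omega_n(s)/s^{1/4}$, and choose $u_0$ such that $|n-n(u_0)|$ reaches $\Omega_n(s)/2$ within distance $s$ of $u_0$. Then $(n(u_0+s\,\cdot)-n(u_0))/\Omega_n(s)$ is a $(1/4,\varepsilon)$-profile. Lemma 11 gives $\varepsilon\ge c(D)$, and (10) follows.

Otherwise there are arbitrarily small *records*, meaning dyadic $s$ such that $W(s)/s\ge W(r)/r$ for all dyadic $r\in[s,1]$. Let $2s$ be a record. Then
$$W(r)\le C(r/s)W(s)\quad(s\le r\le1),\qquad W(s)\ge csW(1).$$
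If $s$ is small enough, then $S=s/\varepsilon^2\le1$ and Lemma 12 applies at every scale $r\in[s,S]$.

Since $n$ is a gradient, the heat equation gives
$$\partial_rD(G_r*n)=r\,(D^2G_r)*\operatorname{div}n.$$
Integrating from $s$ to $S$, and using Lemma 12 and (11), we obtain
$$\|D(G_s*n)\|_\infty\le C\frac{\sqrt{W(S)}}S+C\varepsilon^{1-1/k}\int_s^S\frac{\sqrt{W(r)}}{r^2}\,dr\le C\varepsilon^{1-1/k}\frac{\sqrt{W(s)}}s.$$
By (11) again, $W(2s)\le\Lambda W(s)$ with $\Lambda=1+C\varepsilon^{2-2/k}$.

If $\Lambda>2$, then (10) is trivial. If $\Lambda\le2$, then $s$ is again a record, and induction gives $W(2^{-l}s)\ge\Lambda^{-l}W(s)$ for all $l$. Comparison with $W(r)\le Cr^{2\beta}$ yields $2^{2\beta}\le\Lambda$, which implies (10). ∎

### A.3 Proof of Proposition 9

All constants in this section are absolute. Put $s_j=a_j\sqrt{m(j)}$. Then $s_j\le10^{-3}$ and $s_j/2\le s_{j+1}\le s_j$.

Let $g_j$ be the density of $R_j=\sum_{j'>j}\pm a_{j'}$ with independent fair signs. Thus
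$$g_j(y)=\tfrac12g_{j+1}(y-a_{j+1})+\tfrac12g_{j+1}(y+a_{j+1}).\tag{12}$$

**Lemma 13.** *The density $g_j$ exists, is $C^3$, and is at least $c/s_j$ on some interval of length $cs_j$. For $k=0,1,2$ and $s_j\le s\le2s_j$,*
$$\sum_{l\in\mathbb Z}\ \sup_{|y-ls|\le10s}|g_j^{(k)}(y)|\le Cs^{-k-1}.\tag{13}$$

*Proof.* Taking one term from each later block gives a uniform variable on $[-a_j,a_j]$. So $R_j$ is a sum of $m(j)$ such variables and an independent remainder.

Split the uniform variables into three nearly equal groups. Each group sums to a variable with a symmetric unimodal density bounded by $C/s_j$. The derivative of that density has $L^1$ norm at most $C/s_j$. Hence $\|g_j^{(k)}\|_1\le Cs_j^{-k}$ for $k\le3$.

Bounding a supremum on an interval by the average plus the integral of the absolute derivative gives (13). Finally, $\operatorname{Var}R_j\le Cs_j^2$ implies $\max g_j\ge c/s_j$, while $|g_j'|\le C/s_j^2$. ∎

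**Step 1: approximating measures.** Let $t=\operatorname{dist}(z,\Gamma)\in(0,r_1)$ and $r(u)=|z-\gamma(u)|$. Define $\phi(u)\in(-\pi/2,\pi/2]$ by
$$z-\gamma(u)=\pm r(u)\,\mathrm ie^{\mathrm i(u+\phi(u))}.\tag{14}$$
The normal at $\gamma(u)$ passes through $z$ exactly when $\phi(u)=\psi(u)$. Set
$$\nu_z^j(du)=\mathbf 1_{r(u)<2r_1}\;g_j(\phi(u)-\psi_j(u))\,\frac{du}{r(u)}.$$
Let $\Psi(u,z)$ be continuous with compact support in $\{0<\operatorname{dist}(z,\Gamma)<r_1\}$. Polar coordinates around $\gamma(u)$ give
$$\iint\Psi\,d\nu_z^j\,dz=\iint_{|v|<2r_1}\mathbb E\,\Psi\big(u,\gamma(u)+v\mathrm ie^{\mathrm i(u+\psi_j(u)+R_j)}\big)\,dv\,du.\tag{15}$$
As $j\to\infty$, we have $\psi_j+R_j\to\psi$ uniformly.

**Step 2: geometry.** Let $\gamma(u_0)$ be a point nearest to $z$, so that $\phi(u_0)=\psi(u_0)$. On the support of $\nu_z^j$ we have $|\phi|\le10^{-3}$.

If $r(u)<2r_1$, then $|u-u_0|\le6r_1$, and all tangents between $u_0$ and $u$ are within angle $0.01$ of $e^{\mathrm iu}$. If also $|u-u_0|\ge t/2$, then
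$$|\langle z-\gamma(u),e^{\mathrm iu}\rangle|\ge0.97\,|u-u_0|\ge0.3\,r(u),$$
so $u$ is outside the support.

For $|u-u_0|\le t/2$ we have $t\le r\le3t/2$ and $|\phi-\psi|\le\pi/6+0.01$. Differentiating (14) gives
$$\phi'=\pm\frac{\cos(\phi-\psi)}r-1,\qquad\text{so}\qquad\frac1{3t}\le|\phi'|\le\frac2t.\tag{16}$$
Hence every $\nu_z^j$ is carried by $|u-u_0|\le t/100$. In particular, it depends weakly continuously on $z$.

Let $j_0$ be the first index with $\ell_j\le ts_j$, and put $\kappa_j=\ell_j/(ts_j)$. Then $\kappa_{j_0}\ge1/4$ and $\kappa_j\le2^{-(j-j_0)}$ for $j\ge j_0$. Also $j_0\to\infty$ as $t\to0$.

Let $I$ be the union of the cells of generation $j_0$ contained in $[u_0-t/2,u_0+t/2]$. It contains all the supports. For $j\ge j_0$ put
$$M_j=\sup_y\frac1t\int_Ig_j(\phi-\psi_j-y)\,du.$$
By the lower bound in Lemma 13, for every $y$,
$$\lambda_1\{u\in I:|\phi-\psi_j-y|\le3s_j\}\le CM_j\,ts_j.\tag{17}$$

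**Step 3: generation $j_0$.** In this step $s=s_{j_0}$. By (16), $\phi$ is monotone and changes by at least $s/12$ across each cell. The jumps of $\psi_{j_0}$ are at most $2s/\sqrt{m(j_0)}\le s/25$. So $\phi-\psi_{j_0}$ visits any interval of length $s$ on at most $C$ cells. With (13), this gives $M_{j_0}\le C$.

Let $\mathcal G$ be the distribution function of $R_{j_0}$. The function $\mathcal G(\phi-\psi_{j_0})$ equals $0$ at one end of $I$ and $1$ at the other. By the same count and (13), its jumps have total size at most $Ca_{j_0}/s$. Therefore
$$\int_Ig_{j_0}(\phi-\psi_{j_0})\,|\phi'|\,du=1+O\big(m(j_0)^{-1/2}\big).$$
On the support of the integrand, $|\phi-\psi|\le2\sum_{j>j_0}a_j$. So (16) gives $r|\phi'|\to1$ there, uniformly as $t\to0$. Hence
$$\|\nu_z^{j_0}\|=1+O\big(m(j_0)^{-1/2}\big)+o(1).\tag{18}$$

**Step 4: finer generations.** Let $j\ge j_0$, and let $K$ be a function on $I$ with $|K|\le1$ and Lipschitz constant at most $2/t$. Write $\psi_{j+1}-\psi_j=a_{j+1}\chi$ with $\chi=\pm1$, and put
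$$\Delta(y)=\tfrac12g_{j+1}(y-a_{j+1})-\tfrac12g_{j+1}(y+a_{j+1}).$$
By (12), for every $y$,
$$\frac1t\int_IK\,\big[g_{j+1}(\phi-\psi_{j+1}-y)-g_j(\phi-\psi_j-y)\big]du=\frac1t\int_I\chi\,K\,\Delta(\phi-\psi_j-y)\,du.\tag{19}$$

On a cell $J$ of generation $j$, the function $\psi_j$ is constant and $\chi$ has mean zero. The contribution of $J$ is therefore at most $|J|/t$ times the oscillation of $K\Delta(\phi-\psi_j-y)$ on $J$. By (16), this is at most
$$C\,\frac{|J|}t\,\frac{\ell_j}t\,a_{j+1}\,\sup\big(|g_{j+1}'|+|g_{j+1}''|\big),$$
where the supremum is taken within $a_{j+1}$ of the values of $\phi-\psi_j-y$ on $J$.

These values vary by at most $2s_j$. Group the cells according to the multiple of $s_j$ nearest to the value at their left endpoint. By (17), each group has total length at most $CM_jts_j$. Summing over the groups with (13), we bound (19) in absolute value by
$$CM_j\,s_j\,\frac{\ell_j}t\,\frac{a_{j+1}}{s_j^3}\le CM_j\,\kappa_j\,m(j)^{-1/2}.\tag{20}$$

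Taking $K=1$ gives $M_{j+1}\le(1+C\kappa_j)M_j$, so $M_j\le C$ for all $j\ge j_0$.

Next take $K=\theta\,t/r$, where $\theta$ is $1$-Lipschitz and $|\theta|\le1$. By (20), $\int\theta\,d\nu_z^j$ converges locally uniformly in $z$. The masses are bounded, so $\nu_z^j$ converges weakly to a measure $\nu_z$ that is weakly continuous in $z$.

Passing to the limit in (15) gives (a), and Step 2 gives (b). Summing (20) with $\theta=1$ and adding (18) gives (c). ∎

### A.4 Proof of Theorem 8

**Step 1: the tangent planes are Hölder continuous.** Fix $x_1\in\mathcal X$ near $x_0$ and a small $\rho>0$. The hypotheses imply that $w(x,v)\ge(1-C\rho^\eta)q_{\rm n}(x_1)$ for $|x-x_1|\le\rho$ and $|v|\le2\rho$. They also imply that $q_{\rm n}\le(1+C\rho^\eta)q_{\rm n}(x_1)$ on $B(x_1,3\rho)$. Hence, for $\Phi\ge0$,
$$\int_{\mathcal X\cap B(x_1,\rho)}\int_{|v|\le2\rho}\Phi(x+v)\,dv\,dV\le(1+C\rho^\eta)\int\Phi.$$

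Let $\Phi$ be the density of $\mathcal N(z,r^2I_D)$, where $r=\rho^2$ and $|z-x_1|\le\rho/2$. The inner integral is at least $(1-C\rho)(2\pi r^2)^{-d/2}e^{-|P_x(x-z)|^2/2r^2}$. Since $|P_x(x-z)|\le|x-z|$, we get
$$\int_{\mathcal X\cap B(x_1,\rho)}(2\pi r^2)^{-d/2}e^{-|x-z|^2/2r^2}\,dV\le1+C\rho^\eta.\tag{21}$$

We now choose coordinates. Put $x_1=0$ and $T_{x_1}=\mathbb R^d\times\{0\}$. For a $(D-d)\times d$ matrix $L$ with $|L|\le\delta$, rotate the axes by $\exp\left(\begin{smallmatrix}0&-L^T\\L&0\end{smallmatrix}\right)$. In the rotated coordinates, $\mathcal X$ contains the graph of a function $F_L$ on $|U|\le\rho/2$, with $DF_L=-L+O(\delta^2)+o(1)$ as $\rho\to0$.

Let $\overline{DF_L}$ be the average of $DF_L$ over this ball with weight $G_r$. For a small fixed $\delta$ and all small $\rho$, the continuous map $L\mapsto L+\overline{DF_L}$ sends $\{|L|\le\delta\}$ into itself. By Brouwer's theorem, some $F=F_L$ has $\overline{DF}=0$. Also $|DF|\le1/2$.

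Extend $F$ to $\mathbb R^d$ by composing with the nearest-point projection onto the ball, and put $f(u)=F(ru)/r$. Expectations below are at a standard Gaussian point. The Gaussian mass outside the rescaled ball is $O(\rho)$, so $|\mathbb E\,Df|\le C\rho$. With $z=(0,r\,\mathbb Ef)$, inequality (21) gives
$$\mathbb E\Big[e^{-|f-\mathbb Ef|^2/2}\sqrt{\det(I+Df^TDf)}\Big]\le1+C\rho^\eta.$$
The determinant is at least $1+|Df|^2\ge e^{3|Df|^2/4}$. Jensen's inequality therefore yields
$$\tfrac34\,\mathbb E|Df|^2-\operatorname{Var}f\le C\rho^\eta.$$
Expansion in Hermite polynomials gives $\operatorname{Var}f\le\frac12\mathbb E|Df|^2+\frac12|\mathbb E\,Df|^2$. Thus $\mathbb E|Df|^2\le Cr^{\eta/2}$.

So $P_x$ has mean square oscillation at most $Cr^{\eta/2}$ on $\mathcal X\cap B(x_1,r)$, uniformly in $x_1$. By Campanato's theorem, $\mathcal X$ is $C^{1,\eta/4}$ near $x_0$. Since $e^+(x_0)=0$, Theorem 5(ii) shows that it is $C^{1,1}$ near $x_0$.

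**Step 2: higher regularity.** By (3) and continuity, for almost every $x$ near $x_0$ and all small $v\in N_x$,
$$q_{\rm n}(x+v)\ge w(x,v)/\det(I-S_v),$$
with equality at $v=0$. The derivatives of the two sides at $v=0$ must agree. Hence the mean curvature vector equals the normal component of $\nabla\log q_{\rm n}$.

In a graph chart with ambient coordinates $(A,B)$, this reads
$$\sum_{i,l}\big[(I+DF^TDF)^{-1}\big]_{il}\,\partial_i\partial_lF=\nabla_B\log q_{\rm n}-DF\,\nabla_A\log q_{\rm n}\quad\text{a.e.}$$
Here $F\in W^{2,\infty}$, and the coefficients and the right side are Lipschitz.

A $W^{2,\infty}$ solution of a uniformly elliptic linear equation with $C^{k,a}$ coefficients and right side is $C^{k+2,a}$ (Gilbarg and Trudinger, 2001, Theorem 9.19). Applying this repeatedly to each component shows that $F$ is smooth. Smooth solutions of analytic elliptic systems are analytic (Morrey, 1958), which gives the last claim. ∎

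## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47, 2019.

E. Bae and W. Polonik. Kernel smoothing on manifolds. arXiv:2601.16777, 2026.

C. Berenfeld, P. Rosa, and J. Rousseau. Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717, 2022.

N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

S. Campanato. Proprietà di hölderianità di alcune classi di funzioni. *Annali della Scuola Normale Superiore di Pisa*, 17, 1963.

G. David, C. Kenig, and T. Toro. Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. *Communications on Pure and Applied Mathematics*, 54, 2001.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

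D. Geman and J. Horowitz. Occupation densities. *Annals of Probability*, 8, 1980.

C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Minimax manifold estimation. *Journal of Machine Learning Research*, 13, 2012.

M. Ghomi and R. Howard. Tangent cones and regularity of real hypersurfaces. *Journal für die reine und angewandte Mathematik*, 697, 2014.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

C. Horvat and J.-P. Pfister. Density estimation on low-dimensional manifolds: an inflation-deflation approach. arXiv:2105.12152, 2021.

F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

J.-P. Kahane. Trois notes sur les ensembles parfaits linéaires. *L'Enseignement Mathématique*, 15, 1969.

C. B. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *American Journal of Mathematics*, 80, 1958.

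S. Scholtes. On hypersurfaces of positive reach, alternating Steiner formulae and Hadwiger's problem. arXiv:1304.4179, 2013.

L. Simon. Schauder estimates by scaling. *Calculus of Variations and Partial Differential Equations*, 5, 1997.
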